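# A Convergence Dichotomy with Sharp Rates for the Integer-Fractional Gradient Algorithm on Sigmoid Classification Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed integer-fractional (MIF) gradient algorithm for backpropagation (BP) neural networks is known to have a convergent error when the weights stay bounded and the learning rate is small. This paper drops both hypotheses for sigmoid networks of any depth and width whose desired outputs are 0 or 1. For every constant learning rate and every initial point, we prove a dichotomy. Either the cumulative error grows at least like a power of the iteration number $l$, or the error eventually decreases to zero at the rate $1/(l(\ln l)^{1-\alpha})$, where $\alpha\in(0,1)$ is the fractional order. In the second case, we express the best constant in the asymptotic upper bound through the limiting margin, and show that it is attained in logarithmic mean. For small learning rates, this case occurs once the error falls below $1/8$, and that threshold cannot be raised. Such MIF runs have asymptotically smaller cumulative error than every integer-order run with a constant learning rate.

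**Keywords:** BP neural networks; fractional-order differentiation; convergence rate; unbounded weights

## 1. Introduction

Integer-order gradient descent has been the standard way to train feedforward networks since the work of Rumelhart et al. [1]. Its deterministic convergence theory typically establishes that the error decreases and that the gradient tends to zero; see, for example, Wu et al. [2].

Fractional-order training replaces the gradient by an expression derived from the Caputo derivative. Wang et al. [3] and Bao et al. [4] analyzed such rules for BP networks. Zhang et al. [5] added the two kinds of gradient and obtained the MIF algorithm. Their main theorem states that the error of a three-layer sigmoid network converges if the weights remain bounded and the learning rate is small. It gives neither the limit nor a rate, and the speed advantage of the algorithm is supported by experiments only.

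Several authors have studied integer-order methods without a bound on the weights. Patel and Berahas [6] treated diminishing learning rates, and Mu and Klabjan [7] treated learning rates that are small relative to the weights. For gradient flows of neural networks, Kranz et al. [8] proved that the weights converge or tend to infinity, and Do et al. [9] proved convergence in direction.

Sharp rates are known for homogeneous and nearly homogeneous classifiers. Soudry et al. [10] studied linear models, and Wu et al. [11] allowed any constant learning rate in logistic regression. Lyu and Li [12] found the order of the loss for homogeneous networks by means of an increasing smoothed margin. Chatterji et al. [13] and Cai et al. [14] handled nearly homogeneous networks whose loss is small relative to their weights. Jacobs and Montúfar [15] extended the margin method to mirror flows on homogeneous networks. For a linear model and a potential of degree $1+\alpha$, their formula gives the same order of decay as the one found below, in continuous time and without a leading constant.

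However, these rate theorems do not apply to a sigmoid network in which all layers are trained. Its margins grow at most linearly in the weights but have unbounded gradients, so it is not nearly homogeneous of order one in the sense of [14]. Moreover, when the desired outputs are 0 or 1, as in one-hot coding, the error can tend to zero only if the weights diverge. The hypothesis of [5] therefore excludes every such run.

The main contribution of this paper is a theorem for these outputs that needs no bound on the weights or on the constant learning rate, and holds at any depth. Unless the cumulative error grows at least like a power of $l$, the error $E^l$ satisfies
$$\limsup_{l\to\infty}\ l(\ln l)^{1-\alpha}E^l=\frac{\Gamma(2-\alpha)}{\eta\tau(2\gamma)^{1+\alpha}}.$$
Here $\eta$ is the learning rate, $\tau$ is the mixing parameter, and $\gamma$ is the limiting normalized margin of the run. To our knowledge, the corresponding statement is new for integer-order training as well.

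The proof uses the smoothed margin of [12] and the dual potential of [15], applied to the output layer alone. The additional step is to bound the motion of all hidden layers by their contribution to the growth of that margin. This keeps the discrete iteration stable while the weights diverge.

Section 2 describes the network and the algorithms, and Section 3 contains the convergence analysis. Section 4 treats a random initialization of wide three-layer networks, shows that the threshold $1/8$ is sharp, and compares the algorithms. Section 5 concludes.

## 2. Method

### 2.1. Network Structure

We consider a network with $n$ inputs, $K\ge1$ hidden layers and $m$ outputs. The three-layer network of [5] is the case $K=1$. For samples $\mathbf x^1,\dots,\mathbf x^t$, forward propagation is given by
$$\mathbf y^{d,0}=\mathbf x^d,\qquad \mathbf y^{d,j}=f(W_j\mathbf y^{d,j-1})\quad(1\le j\le K),\qquad \mathbf z^d=f(Q\mathbf y^{d,K}),\tag{1}$$
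where the activation $f$ acts componentwise. Biases may be included by appending a constant entry $1$ to any $\mathbf y^{d,j}$.

We write $P=(W_1,\dots,W_K)$, $W_{K+1}=Q$ and $w=(P,Q)$. The symbols $\|\cdot\|$ and $\|\cdot\|_p$ denote the Euclidean norm and the $p$-norm of the list of entries. With desired outputs $\hat z^d_k$, the error is
$$E(w)=\frac12\sum_{d=1}^t\sum_{k=1}^m(\hat z_k^d-z_k^d)^2.\tag{2}$$

Suppose that $f$ is the sigmoid and $\hat z^d_k\in\{0,1\}$. The *margin* of a pair $b=(d,k)$ is $u_b=(2\hat z_k^d-1)Q_k\mathbf y^{d,K}$, where $Q_k$ is the $k$th row of $Q$. It is positive exactly when $z^d_k$ is on the correct side of $1/2$. We have
$$E=\sum_b g(u_b),\qquad g(u)=\tfrac12f(-u)^2.\tag{3}$$

### 2.2. Fractional Parameter Update

**Definition 1.** *For $0<\alpha<1$ and $x>0$, the Caputo derivative of $F$ with lower terminal zero is*
$${}^C_0D^\alpha_xF(x)=\frac1{\Gamma(1-\alpha)}\int_0^x(x-v)^{-\alpha}F'(v)\,dv.$$

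For $F(x)=x$ this equals $x^{1-\alpha}/\Gamma(2-\alpha)$. The fractional gradient of [5] multiplies each partial derivative by that factor:
$$D^\alpha_iE(w)=\frac{|w_i|^{1-\alpha}}{\Gamma(2-\alpha)}\,\partial_iE(w).\tag{4}$$
The absolute value is not displayed in [5]. It makes the expression real for negative weights. One MIF step subtracts $\eta(\partial_iE+\tau D_i^\alpha E)$ from $w_i$, where $\tau>0$.

### 2.3. Algorithms

The integer-order, fractional-order and mixed algorithms compared in [5] all have the form
$$w_i^{l+1}=w_i^l-\eta\,\omega(w_i^l)\,\partial_iE(w^l),\qquad \omega(x)=a+c|x|^{1-\alpha},\tag{5}$$
with the convention $|x|^0=1$.

| Algorithm | $\alpha$ | $a$ | $c$ |
|---|---|---|---|
| BPNN | $1$ | $0$ | $1$ |
| FBPNN | in $(0,1)$ | $0$ | $1/\Gamma(2-\alpha)$ |
| MIFBPNN | in $(0,1)$ | $1$ | $\tau/\Gamma(2-\alpha)$ |

We study the infinite sequence (5) and write $E^l=E(w^l)$.

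## 3. Convergence Analysis

We make three assumptions, none of which concerns the trajectory.

**Assumption 1.** *Every layer uses the activation $f(x)=1/(1+e^{-x})$.*

**Assumption 2.** *Every desired output is $0$ or $1$.*

**Assumption 3.** *The parameters are constants with $\eta>0$, $c>0$, $a\ge0$ and $0<\alpha\le1$. If $\alpha=1$, then $a=0$.*

The last condition is only a normalization. Define
$$S_l=\sum_{j<l}E^j,\qquad G_l=\sum_i\omega(w^l_i)\big(\partial_iE(w^l)\big)^2,$$
$$p=1+\alpha,\qquad \mu=2K+1-\alpha,\qquad \theta=\Big(1+\frac\mu\alpha\Big(1+\frac1\alpha\Big)^K\Big)^{-1}.\tag{6}$$

**Theorem 1.** *Under Assumptions 1–3, for every initial point $w^0$, exactly one of the following holds.*

**(A)** $\liminf_{l\to\infty}l^{-\theta}S_l>0$.

**(B)** *The error is eventually strictly decreasing, $E^l\to0$, and $\nabla E(w^l)\to0$. The normalized margin $\min_bu_b(w^l)/\|Q^l\|_p$ has a limit $\gamma\in(0,\infty)$. With $\Lambda=1/(\eta c(2\gamma)^{1+\alpha})$,*
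$$\limsup_{l\to\infty}\ l(\ln l)^{1-\alpha}E^l=\Lambda,\qquad S_l\sim\frac\Lambda\alpha(\ln l)^\alpha,\tag{7}$$
$$\frac1{\ln l}\sum_{j=2}^l\frac{\big|j(\ln j)^{1-\alpha}E^j-\Lambda\big|}{j}\longrightarrow0,\tag{8}$$
$$\|Q^l\|_p\sim\frac{\ln l}{2\gamma},\qquad \|P^l\|=o(\ln l).\tag{9}$$

*Furthermore, there is $\kappa>0$, independent of $\eta$ and $w^0$, such that* (B) *is equivalent to each of the following conditions.*

**(C)** *For some $l$, we have $E^l<1/8$ and $\eta E^l(1+\|w^l\|)^\mu<\kappa(1-8E^l)^{5\mu}$.*

**(D)** *For some $\beta\in(0,1]$, we have $E^l-E^{l+1}\ge\beta\eta G_l$ for all large $l$, and $\lim E^l<1/8$.*

The next theorem returns to the setting of [5]. It requires a bound on the weights only until the error first reaches a fixed level below $1/8$.

**Theorem 2.** *Consider the BPNN or the MIFBPNN under Assumptions 1–3. For every $R>0$ and $E_*\in(0,1/8)$ there is $\eta_0>0$ with the following property. Let $\eta\le\eta_0$, put $l_0=\inf\{l:E^l\le E_*\}$, and suppose that $\|w^l\|\le R$ for all $l\le l_0$. Then $E^l$ is nonincreasing from the first iteration, and:*

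1. *if $l_0<\infty$, then* (B) *holds;*
2. *if $l_0=\infty$, then $w^l$ converges to a stationary point at which some margin is nonpositive, and $\lim E^l\ge1/8$.*

**Proof of Theorem 1.** Parts 1–3 give the basic estimates. Part 4 shows that (C) and (D) are equivalent, and Part 5 shows that (C) and (B) are equivalent. Part 6 shows that (A) holds when (C) fails. This suffices, because (7) excludes (A).

The letter $C$ denotes positive constants depending only on the data, the architecture, $a$, $c$ and $\alpha$. We write $\Delta x_l=x_{l+1}-x_l$ and $\rho_l=1+\|w^l\|$. We split $G_l=G_l^P+G_l^Q$ according to the two groups of weights.

*Part 1. One step of the algorithm.* Direct calculation gives
$$-g'=2fg,\qquad g''=2f(3f-1)g,\qquad \tfrac18e^{-2u}\le g(u)\le\tfrac12e^{-2u}\quad(u\ge0).\tag{10}$$
Thus $|g'|\le2g$ and $|g''|\le4g$ on $\mathbb R$. The function $g$ is decreasing, is convex on $[0,\infty)$, and satisfies $g(0)=-g'(0)=1/8$. Since $f$ and $f'$ are bounded, the chain rule gives
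$$\|\nabla_{W_j}E\|\le CE\prod_{i>j}(1+\|W_i\|),\qquad 1\le j\le K+1.\tag{11}$$

Put $\rho=1+\|w\|$. By induction on $j$, the first and second derivatives of $W_j\mathbf y^{d,j-1}$ with respect to $w$ are bounded by $C\rho^{j-1}$ and $C\rho^{2j-2}$, respectively. Taking $j=K+1$ and using (3), we obtain
$$\|\nabla E\|\le CE\rho^K,\qquad \|\nabla^2E\|\le CE\rho^{2K}.\tag{12}$$
Also, $\omega(w_i)\le C\rho^{1-\alpha}$.

Set $\varepsilon_l=C_0\eta E^l\rho_l^\mu$. We claim that, for a sufficiently large constant $C_0$,
$$\varepsilon_l\le\tfrac12\quad\Longrightarrow\quad \big|E^l-E^{l+1}-\eta G_l\big|\le\varepsilon_l\eta G_l\quad\text{and}\quad \eta G_l\le\varepsilon_lE^l.\tag{13}$$
The last inequality follows directly from (12). For the first, note that
$$\|\Delta w^l\|\le C\eta E^l\rho_l^{\mu-K}\le\rho_l^{-K}.$$
On the segment from $w^l$ to $w^{l+1}$ we therefore have $\rho\le2\rho_l$ and $\|\nabla\ln E\|\le C\rho_l^K$. Hence $E\le CE^l$ and $\|\nabla^2E\|\le CE^l\rho_l^{2K}$ on that segment. Taylor's formula and $\|\Delta w^l\|^2\le C\eta^2\rho_l^{1-\alpha}G_l$ now give (13).

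*Part 2. A potential for the output weights.* Let
$$\psi(q)=\int_0^{|q|}\frac{x\,dx}{\omega(x)},\qquad \Psi=\sum_{k,j}\psi(q_{kj}),\qquad N=\sum_{q_{kj}\ne0}\frac{q_{kj}^2}{\omega(q_{kj})},\qquad r=(cp\Psi)^{1/p}.$$
Since $\omega$ is nondecreasing on $[0,\infty)$, we have $N\le2\Psi$. For $x>0$,
$$0\le\frac{x^\alpha}c-\frac x{\omega(x)}=\frac{ax^\alpha}{c\,\omega(x)}\le\frac a{c^2}x^{2\alpha-1}.$$
Integration gives $0\le\|Q\|_p^p-r^p\le Ca\|Q\|_p^{2\alpha}$. Put $\sigma=1-\alpha$ if $\alpha<1$, and $\sigma=1$ if $\alpha=1$. It follows that
$$r\le\|Q\|_p\le C(1+r),\qquad\text{and}\qquad cN\le\|Q\|_p^p\le r^p(1+Cr^{-\sigma})\ \text{ if } r\ge1.\tag{14}$$

Let $\nu=-\langle Q,\nabla_QE\rangle$. A subscript $l$ denotes evaluation at $w^l$. At every step,
$$\nu_l^2\le N_lG_l^Q,\qquad \eta\nu_l\le\Delta\Psi_l\le\eta\nu_l+\tfrac12\eta^2G^Q_l.\tag{15}$$
The first inequality is the Cauchy–Schwarz inequality. The lower bound on $\Delta\Psi_l$ follows from the convexity of $\psi$. For the upper bound, $\psi(q)$ is a concave function of $q^2$, so
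$$\psi(\tilde q)-\psi(q)\le\frac{\tilde q^2-q^2}{2\omega(q)}\qquad\text{if }\omega(q)>0.$$
We substitute $\tilde q=q-\eta\omega(q)\partial_qE$ and sum. A weight with $\omega(q)=0$ equals zero and does not move.

When $E<1/8$, define the smoothed margin $s=g^{-1}(E)>0$. Since $E/(mt)\le g(\min_bu_b)\le E$, (10) gives $s\le\min_bu_b\le s+C$. Each $u_b$ is linear in $Q$, so $\nu=\sum_b2f(u_b)g(u_b)u_b$. Consequently,
$$sE\le s|g'(s)|=2f(s)sE\le\nu\le(2s+C)E.\tag{16}$$
For the last inequality, we used $2g(u_b)(u_b-s)\le e^{-2s}\le8E$.

*Part 3. Descent below $1/8$ controls all weights.* Suppose that $E^0<1/8$ and that, for some $\beta\in(0,1]$,
$$E^j-E^{j+1}\ge\beta\eta G_j\qquad(0\le j<l).\tag{17}$$
By (15) and (16), the quantities $\nu_j$, $\Psi_j$ and $G_j$ are positive. Thus $s_j$ and $\Psi_j$ are strictly increasing.

Put $\delta_j=\Delta s_j/s_j$. Convexity of $g$ and (16) give
$$E^j-E^{j+1}\le|g'(s_j)|\Delta s_j\le\nu_j\delta_j.$$
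Together with (15) and (17), this yields
$$\frac{\eta\nu_j}{N_j}+\frac{\eta G_j^P}{\nu_j}\le\frac{\eta G_j}{\nu_j}\le\frac{\delta_j}\beta,\qquad \eta\nu_j\le\Delta\Psi_j\le\eta\nu_j\Big(1+\frac{\delta_j}{2\beta}\Big).\tag{18}$$
Using $N_j\le2\Psi_j$ and Bernoulli's inequality, we get
$$\frac{\Psi_{j+1}}{\Psi_j}\le1+\frac{2\delta_j}\beta\Big(1+\frac{\delta_j}{2\beta}\Big)=\Big(1+\frac{\delta_j}\beta\Big)^2\le\Big(\frac{s_{j+1}}{s_j}\Big)^{2/\beta}.\tag{19}$$
With $T=s_l/s_0\ge1$, it follows that $r_l\le C\rho_0T^{2/\beta}$.

For the hidden weights, let $M_l=1+\max_{j\le l}\|P^j\|$. For $j<l$,
$$\|\Delta P^j\|^2\le CM_l^{1-\alpha}\eta^2G_j^P\le CM_l^{1-\alpha}\,\frac{\eta G_j^P}{\nu_j}\,\Delta\Psi_j.$$
For $i\le l$, put $V_{i,l}=\sum_{j=i}^{l-1}\eta G_j^P/\nu_j$. The Cauchy–Schwarz inequality gives
$$M_l\le M_i+C\big(M_l^{1-\alpha}\Psi_lV_{i,l}\big)^{1/2}.$$
If $M_l>2M_i$, this implies $M_l^p\le C\Psi_lV_{i,l}$. In every case, therefore,
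$$M_l\le2M_i+Cr_lV_{i,l}^{1/p}.\tag{20}$$
By (18), $V_{0,l}\le T/\beta$. Combining (14), (20) and the bound on $r_l$, we obtain
$$\rho_l\le C\beta^{-1}\rho_0\,(s_l/s_0)^{1+2/\beta}.\tag{21}$$

If (17) holds for all $j$, then $s_l\to\infty$. Otherwise (21) would bound the weights, while (16) would keep $\nu_l$ away from zero. Then (15) would give $\Psi_l\to\infty$, a contradiction.

*Part 4. Equivalence of* (C) *and* (D). Assume (D), and shift the index so that Part 3 applies for all $l$. Then $s_l\to\infty$, the sequence $\rho_l$ is bounded by a polynomial in $s_l$, and $E^l\le e^{-2s_l}/2$. Hence $E^l\rho_l^\mu\to0$, which gives (C) for any $\kappa>0$.

Conversely, shift the index so that (C) holds at $l=0$, and put $\chi=1-8E^0\in(0,1)$. Convexity gives $E^0=g(s_0)\ge(1-s_0)/8$, so $s_0\ge\chi$. We prove by induction that
$$s_l\ge s_0\qquad\text{and}\qquad\varepsilon_l\le\tfrac12e^{-(s_l-s_0)}.\tag{22}$$

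Suppose that this holds at all indices below $l$. By (13), condition (17) holds with $\beta=1/2$, so $x=s_l-s_0\ge0$. We have $E^l\le4E^0e^{-2x}$ by (10), and $s_l/s_0\le(1+x)/\chi$. Thus (21) gives
$$\varepsilon_l\le C\eta E^0\rho_0^\mu\,\chi^{-5\mu}(1+x)^{5\mu}e^{-2x}\le C\kappa e^{-x}.$$
We fix $\kappa$ so that the last coefficient $C\kappa$ is at most $1/2$. This proves (22), including the case $l=0$. Hence (D) holds with $\beta=1/2$, and the error decreases strictly from the index at which (C) holds.

*Part 5. Equivalence of* (C) *and* (B). If (B) holds, then (7) and (9) give $E^l\rho_l^\mu\to0$, so (C) holds.

Now assume (C). We may take its index to be zero, since a shift does not affect (7) or (9), and (8) will be deduced from (7). Constants in $O(\cdot)$ may depend on the run. By Parts 3 and 4,
$$s_l\to\infty,\qquad \varepsilon_l=O(e^{-s_l}),\qquad \rho_l=O(s_l^5).$$
In particular, $E^l\to0$, and $\nabla E(w^l)\to0$ by (12). The hidden outputs are bounded, so $s_l\le C\|Q^l\|$. By (14), $r_l\to\infty$ and $s_l=O(r_l)$.

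By (13), $E^{l+1}/E^l\to1$. Since $(\ln g)'\le-1$ on $[0,\infty)$, we have $\Delta s_l\to0$. Thus $\delta_l\le1/s_l$ for large $l$.

We first prove that the normalized margin converges. At step $l$, (18) holds with $\beta=1-\varepsilon_l$. Also, $N_l\le p\Psi_l(1+Cr_l^{-\sigma})$ for large $l$ by (14). Therefore
$$\frac{\Delta\Psi_l}{p\Psi_l}+\frac{\eta G_l^P}{\nu_l}\le\big(1+O(s_l^{-\sigma})\big)\delta_l.$$
Since $\Delta\ln r_l\le\Delta\Psi_l/(p\Psi_l)$ and $\Delta\ln s_l\ge\delta_l-\delta_l^2$, we obtain
$$\Delta\ln\frac{s_l}{r_l}\ge\frac{\eta G_l^P}{\nu_l}-O\big(s_l^{-1-\sigma}\Delta s_l\big).\tag{23}$$
The error terms are summable by comparison with an integral, and $s_l/r_l$ is bounded above. It follows that
$$\frac{s_l}{r_l}\to\gamma\in(0,\infty),\qquad \sum_l\frac{\eta G_l^P}{\nu_l}<\infty.\tag{24}$$
Because $r_l\sim\|Q^l\|_p$ and $\min_bu_b(w^l)=s_l+O(1)$, the normalized margin tends to $\gamma$. Dividing (20) by $r_l$, and letting first $l\to\infty$ and then $i\to\infty$, gives $\|P^l\|=o(r_l)$.

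Next, put $H_l=1/E^l$, so that $\ln H_l=2s_l+O(1)$. By (13), $\Delta H_l\sim\eta G_l/(E^l)^2$. By (16), $\nu_l\sim2s_lE^l$. Using (14), (15) and (24), we find
$$\Delta H_l\ge(1+o(1))\frac{4\eta cs_l^2}{r_l^p}=(1+o(1))\Lambda^{-1}(\ln H_l)^{1-\alpha}.$$
This shows first that $H_l$ grows at least linearly. Substituting that bound on the right and summing gives
$$H_l\ge(1+o(1))\Lambda^{-1}\,l(\ln l)^{1-\alpha}.\tag{25}$$

In the other direction, (13) gives $\Delta H_l=O(\rho_l^\mu)=O((\ln H_l)^{5\mu})$. Since $H_l$ increases, $H_l=O(l(\ln H_l)^{5\mu})$. Together with (25), this yields $2s_l\sim\ln H_l\sim\ln l$, and (9) follows.

To evaluate $S_l$, note that (18) and (24) give $\Delta\Psi_l\sim\eta\nu_l\sim2\eta\gamma r_lE^l$. The derivative of $r^\alpha$ with respect to $\Psi$ is $\alpha c/r$, and $r_{l+1}/r_l\to1$ by (19). Hence
$$\Delta(r_l^\alpha)\sim2\alpha c\eta\gamma E^l.$$
Since $r_l\to\infty$, summation gives
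$$S_l\sim\frac{r_l^\alpha}{2\alpha c\eta\gamma}\sim\frac\Lambda\alpha(\ln l)^\alpha.\tag{26}$$

Finally, let $\Lambda_j=j(\ln j)^{1-\alpha}E^j$. By (25), $(\Lambda_j-\Lambda)_+\to0$. By (26),
$$\sum_{j=2}^l\frac{\Lambda-\Lambda_j}{j(\ln j)^{1-\alpha}}=o\big((\ln l)^\alpha\big).$$
The identity $|\Lambda-\Lambda_j|=\Lambda-\Lambda_j+2(\Lambda_j-\Lambda)_+$ gives the same estimate with absolute values. Multiplying by $(\ln l)^{1-\alpha}$ and using $\ln j\le\ln l$ proves (8). In particular, $\limsup\Lambda_j=\Lambda$, which completes (B).

*Part 6. If* (C) *fails, then* (A) *holds.* Here the positive constants $C_*$ and $c_*$ may also depend on $\eta$ and $w^0$, but not on $l$.

Fix $l$ and put $R_j=1+\max_{i\le l}\|W_j^i\|$. Summing (5) and using (11), we get
$$R_j\le1+\|W_j^0\|+C\eta R_j^{1-\alpha}S_l\prod_{i>j}R_i.$$
Let $\Pi_j=(1+S_l)\prod_{i\ge j}R_i$, so that $\Pi_{K+2}=1+S_l$. Dividing by $R_j^{1-\alpha}\ge1$ gives
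$$R_j\le C_*\Pi_{j+1}^{1/\alpha},\qquad \Pi_j\le C_*\Pi_{j+1}^{1+1/\alpha}.$$
Downward induction on $j$ shows that every run satisfies
$$\rho_l\le C_*(1+S_l)^{\alpha^{-1}(1+1/\alpha)^K}.\tag{27}$$

If (C) fails, then for every $l$ either $E^l\ge1/16$ or $\eta E^l\rho_l^\mu\ge2^{-5\mu}\kappa$. In both cases, (6) and (27) give $E^l\ge c_*(1+S_l)^{1-1/\theta}$. By convexity,
$$(1+S_{l+1})^{1/\theta}-(1+S_l)^{1/\theta}\ge\theta^{-1}(1+S_l)^{1/\theta-1}E^l\ge c_*.$$
Thus $1+S_l\ge(c_*l)^\theta$, which is (A). $\square$

**Proof of Theorem 2.** Choose $\eta_0$ such that
$$C_0\eta_0\,mt\,(1+R)^\mu\le1,\qquad \eta_0E_*(1+R)^\mu<\kappa(1-8E_*)^{5\mu}.$$
Since $E\le mt/2$, (13) gives $E^l-E^{l+1}\ge\eta G_l/2$ for $l\le l_0$. If $l_0<\infty$, then (C) holds at $l_0$. Theorem 1 and Part 4 of its proof give (B) and monotonicity.

Now let $l_0=\infty$. Since $\omega(0)=1$ for both algorithms,
$$E^l-E^{l+1}\ge\frac\eta2\|\nabla E(w^l)\|^2\ge\frac{1}{2\omega(R)}\|\nabla E(w^l)\|\,\|\Delta w^l\|.$$
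We use the following theorem of Absil et al. [16]. Let $F$ be real analytic, and suppose that $F(x_l)-F(x_{l+1})\ge c_1\|\nabla F(x_l)\|\|\Delta x_l\|$ for some $c_1>0$. Suppose also that $F(x_{l+1})=F(x_l)$ implies $x_{l+1}=x_l$. Then either $\|x_l\|\to\infty$ or $x_l$ converges.

Both conditions hold here, and the weights are bounded, so $w^l$ converges. The limit is stationary because $\sum_l\|\nabla E(w^l)\|^2<\infty$. At the limit, $0=\nu=\sum_b2f(u_b)g(u_b)u_b$. Hence some $u_b\le0$, and $E\ge g(0)=1/8$. $\square$

**Remark 1.** If the weights are bounded by $R$ at all iterations, as in [5], then (9) excludes the first case of Theorem 2. For outputs in $\{0,1\}$ and $\eta\le\eta_0$, we thus recover the conclusion of [5]. We also see that it concerns only runs whose limit fails to classify some training output correctly.

**Remark 2.** By (C) and the continuity of (5), the pairs $(w^0,\eta)$ that lead to (B) form an open set. If some $(P,Q)$ has all margins positive, then $(P,TQ)$ satisfies (C) for large $T$, because its error decays exponentially in $T$. In that case, (B) holds on a nonempty open set of initial weights for every $\eta>0$.

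## 4. Applications and Comparison

### 4.1. Training from Random Initial Weights

For the three-layer network, a suitable random initialization leads to (B) with no hypothesis on the trajectory. We use paired neurons and large output weights, as in the lazy training of Chizat et al. [17]; see also Chatterjee [18].

Let $K=1$, with an even number $h$ of hidden neurons and no output bias. For $1\le j\le h/2$, take independent standard Gaussian row vectors $\zeta_j\in\mathbb R^n$ and independent uniform signs $\xi_{kj}$. For scales $\lambda,L\ge1$, set
$$P_j^0=P_{j+h/2}^0=\lambda\zeta_j,\qquad q^0_{kj}=-q^0_{k,j+h/2}=L\xi_{kj},\tag{28}$$
where $P_j$ is the $j$th row of $P$.

**Theorem 3.** *Consider the BPNN or the MIFBPNN under Assumptions 1–3, initialized by (28). Suppose that the inputs are nonzero and pairwise linearly independent. For every sufficiently large $\lambda$, there are $C_1,C_2>0$, independent of $h$, such that the following holds with probability at least $1-C_1e^{-C_2h}$. For all sufficiently large $L$, and then all sufficiently small $\eta$, the error is nonincreasing from the first iteration and* (B) *holds. The thresholds for $L$ and $\eta$ may depend on the random draw.*

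Any distinct inputs satisfy the hypothesis after a bias entry is appended.

**Proof of Theorem 3.** Define the matrix
$$\Theta_{bb'}(w)=\sum_i\omega(w_i)\,\partial_iu_b\,\partial_iu_{b'},$$
and let $\Theta^P$ be the part of this sum over the hidden weights. We first show that it is diagonally dominant near $w^0$, and then follow the smallest margin.

For $b=(d,k)$ and $b'=(d',k')$, the entry $\Theta^P_{bb'}(P^0,Q^0/L)$ is $\pm2$ times a sum of $h/2$ independent copies of
$$X_{bb'}=\xi_k\xi_{k'}\,f'(\lambda\zeta\mathbf x^d)\,f'(\lambda\zeta\mathbf x^{d'})\sum_{i=1}^n\omega(\lambda\zeta_i)x^d_ix_i^{d'}.$$
Here $\zeta=(\zeta_1,\dots,\zeta_n)$ is one standard Gaussian vector, and $\xi_1,\dots,\xi_m$ are independent uniform signs. The sign in $\pm2$ is positive on the diagonal.

If $k\ne k'$, then $\mathbb EX_{bb'}=0$. Since $\omega\ge1$, restricting to the event $|\lambda\zeta\mathbf x^d|\le1$ gives $\mathbb EX_{bb}\ge1/(C\lambda)$. For $d\ne d'$,
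$$\mathbb E|X_{bb'}|\le C\lambda^{1-\alpha}\,\mathbb E\big[(1+\|\zeta\|)f'(\lambda\zeta\mathbf x^d)f'(\lambda\zeta\mathbf x^{d'})\big]\le C\lambda^{-1-\alpha}.$$
To see the last bound, integrate $(1+\|\zeta\|)$ times the Gaussian density over the orthogonal complement of the plane spanned by $\mathbf x^d$ and $\mathbf x^{d'}$. The result is bounded on that plane. The remaining integral is $O(\lambda^{-2})$ because $\int f'=1$.

These constants do not depend on $h$. For large $\lambda$, the matrix $\mathbb EX$ is therefore strictly diagonally dominant with positive diagonal. The entries of $X$ have exponential moments. By the Chernoff bound, $\Theta^P(P^0,Q^0/L)$ has the same dominance property with the stated probability.

Fix such a draw. From now on, constants may depend on it and on $\lambda$, but not on $L$ or $\eta$. On the unit ball around $w^0$,
$$\Theta(w)=L^2\Theta^P(P,Q/L)+O(L^{1-\alpha}).$$
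By continuity, there are $r_*\in(0,1)$ and $c_2>0$ such that, for large $L$,
$$\Theta_{bb}(w)-\sum_{b'\ne b}|\Theta_{bb'}(w)|\ge c_2L^2\qquad\text{for all } b,\ \text{ if }\|w-w^0\|\le r_*.\tag{29}$$
A step starting in this ball has length at most $C\eta L$.

Let $v_l=\min_bu_b(w^l)$, so that $v_0=0$. Choose $v_*>0$ with $mt\,g(v_*)\le1/16$. Suppose that $w^l$ lies in the ball and $0\le v_l\le v_*$. Taylor's formula gives
$$u_b(w^{l+1})=u_b(w^l)+\eta\sum_{b'}\Theta_{bb'}(w^l)\,|g'(u_{b'}(w^l))|+O_L(\eta^2),$$
where the last constant may depend on $L$. The function $|g'|$ decreases on $[0,\infty)$, and $u\mapsto u+\eta\Theta_{bb}|g'(u)|$ increases for small $\eta$. Hence, for small $\eta$, (29) gives
$$v_{l+1}\ge v_l+c_2\eta L^2|g'(v_l)|-O_L(\eta^2)\ge v_l+\tfrac12c_2\eta L^2|g'(v_*)|.$$

At most $1+C/(\eta L^2)$ such steps are needed to reach $v_*$. Their total length is at most $C\eta L+C/L$, which is less than $r_*$ for large $L$ and then small $\eta$. The iterates therefore stay in the ball until $E^l\le1/16$. Theorem 2 now applies with $R=\|w^0\|+r_*$ and $E_*=1/16$. $\square$

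### 4.2. Sharpness of the Error Threshold

Take $K=n=m=1$ and two hidden neurons, without biases. Let the inputs be $1$ and $-1$, with desired outputs $1$ and $0$. The weights $P=(1,-1)^T$ and $Q=(1,-1)$ classify both samples correctly.

Now start from two identical neurons, $P=(v,v)^T$ and $Q=(q,q)$. They remain identical under (5). The margins are $2qf(v)$ and $-2qf(-v)$, so one of them is always nonpositive. Thus $E^l>1/8$ for all $l$ and every $\eta$.

On the other hand, $E^0\to1/8$ as $q=v\to\infty$. Hence Theorem 2 fails for every $E_*>1/8$, even on data that the network can separate.

### 4.3. Comparison of the Algorithms

**Corollary 1.** *Under Assumptions 1–3, take an MIFBPNN or FBPNN run that satisfies* (B), *with errors $E^l$. Take any BPNN run, with any constant learning rate and any initial weights, and denote its errors by $\tilde E^l$. Then*
$$\lim_{l\to\infty}lE^l=0<\limsup_{l\to\infty}l\tilde E^l,\qquad \frac{\sum_{j<l}E^j}{\sum_{j<l}\tilde E^j}=O\big((\ln l)^{\alpha-1}\big).$$

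**Proof of Corollary 1.** Apply Theorem 1 with $\alpha=1$ to the BPNN run. In both alternatives,
$$\liminf_{l\to\infty}\frac1{\ln l}\sum_{j<l}\tilde E^j>0.$$
This excludes $l\tilde E^l\to0$. The remaining claims follow from (7) for the fractional run. $\square$

No constant learning rate for the BPNN can therefore reproduce the effect of the fractional term. The comparison is limited to constant rates. Increasing schedules can be much faster, as Kale et al. [19] showed for logistic regression.

## 5. Conclusions

For sigmoid networks of any depth with desired outputs in $\{0,1\}$, we proved a dichotomy for the MIF algorithm at every constant learning rate. Either the cumulative error grows at least like a power of $l$, or it is asymptotic to $(\Lambda/\alpha)(\ln l)^\alpha$ and the error eventually decreases to zero. The fractional order thus appears as the exponent in the convergence law. On runs of the second kind, this confirms, by a logarithmic factor, the speed advantage observed in [5].

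The results have several limits. The constant $\Lambda$ depends on the run through its margin. It is identified as an upper limit and as a limit in logarithmic mean, and we have not proved that it is an ordinary limit. The exponent $\theta$ is not claimed to be optimal, and we do not know whether (A) can occur together with $E^l\to0$. Real-valued targets and test accuracy are not treated.
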